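\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cost}{\textnormal{\textsc{cost}}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\Apos}{A_{pos}}
\newcommand{\poly}{\mathit{poly}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof for Truthful Delivery with Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $k\geq 2$ mobile agents has to deliver $m$ packages in a connected undirected graph. An agent holds at most one package at a time, packages may change hands, and every agent has a private positive \emph{weight}, its energy cost per unit of distance. Bärtschi, Graf and Penna gave a polynomial-time truthful VCG mechanism with voluntary participation whose total energy is within a factor $4\,w_{\max}/w_{\min}$ of the optimum. Their proof rests on an earlier theorem that removes all handovers from an optimal solution.

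We give a self-contained proof of about one page which does not need that theorem. We observe that a spanning forest bound, used by Erlebach, Luo and Zhang for solutions without handovers, holds unchanged for all solutions. We then run VCG over only three solutions. A short additional argument lowers the constant $4$ to $3$. Finally, we replace the other two multi-package mechanisms of Bärtschi et al.\ by a single one with ratio $2$, which uses time and space $2^m$ times a polynomial.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A company that hires independent couriers can see where they are, but not what a kilometer of travel costs them. It has to plan routes and payments from their bids. It would like to do so in such a way that
\begin{enumerate}
	\item the deliveries consume little energy in total,
	\item no courier gains from a false bid, and
	\item no honest courier makes a loss.
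\end{enumerate}
Bärtschi, Graf and Penna~\cite{BGP17} showed that these goals can be met together in polynomial time, with an approximation ratio that depends on the spread of the costs. Most of the work behind their theorem is in the first goal, because an optimal plan may pass a package from courier to courier many times. We show that these handovers need no separate treatment.

\subparagraph{The model.}
We use the model of~\cite{STACS17,BGP17}. Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, nonnegative edge lengths and shortest-path distances $\dist$. Package $j\in\{1,\dots,m\}$ has a source $s_j$ and a target $t_j$. We assume $s_j\neq t_j$, as other packages can be ignored. There are $k\geq2$ agents, and agent $i$ has a starting node $p_i$ and a weight $w_i>0$.

A \emph{solution} $x$ is a finite sequence of \emph{steps} that brings all packages to their targets. In a step, one agent crosses one edge, either \emph{empty} or \emph{loaded} with exactly one package. A package may be left at any node and collected there by any agent. Agents need not return to their starting nodes. With $d_i(x)$ denoting the distance traveled by agent $i$, we put
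\[
	D(x):=\sum_{i=1}^k d_i(x),\qquad
	\cost(x,w):=\sum_{i=1}^k w_i\,d_i(x),\qquad
	\OPT(w):=\min_x\cost(x,w).
\]
The largest and smallest entries of $w$ are $w_{\max}$ and $w_{\min}$.

\subparagraph{Mechanism design.}
All data except the weights are public. Agent $i$ submits a bid $w_i'>0$. A \emph{mechanism} $(A,P)$ maps the vector $w'$ of bids to a solution $A(w')$ and to payments $P_i(w')$. The \emph{utility} of agent $i$ is then $P_i(w')-w_i\,d_i(A(w'))$.

\subparagraph{Our results.}
Section~\ref{sec:preliminaries} recalls the VCG argument. In Section~\ref{sec:main} we reprove the main theorem of~\cite{BGP17}, which is Theorem~4 there.\footnote{Statement numbers for~\cite{STACS17,BGP17,ELZ26} refer to the arXiv versions.} It provides a polynomial-time truthful VCG mechanism with voluntary participation that is at least as good as the algorithm $\Apos$ of~\cite{STACS17}, and hence has ratio $4\,w_{\max}/w_{\min}$. Our proof consists of Fact~\ref{fact:vcg}, Lemma~\ref{lem:forest} and the few lines under Theorem~\ref{thm:main}. It includes the full analysis of $\Apos$. From outside it takes only the textbook algorithms for shortest paths and minimum spanning trees.

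The remaining results are not needed for this proof. Section~\ref{sec:three} improves the ratio to $3\,w_{\max}/w_{\min}$. Section~\ref{sec:absolute} gives one mechanism with ratio $2$ that uses time and space $2^m\poly(n,m,k)$. It meets the ratios and time bounds of both the other multi-package mechanisms of~\cite{BGP17}. We do not revisit the bounds on payments for a single package.

\subparagraph{Related work.}
The algorithm $\Apos$ is due to Bärtschi, Chalopin, Das, Disser, Graf, Hackfeld and Penna~\cite{STACS17}. Their analysis goes through the \emph{benefit of collaboration}: at a loss of a factor $2$, every package can be carried directly by one agent~\cite[Theorem~8]{STACS17}. The mechanism of~\cite{BGP17} calls $\Apos$ as a black box $k+1$ times.

Closest to our argument is the work of Erlebach, Luo and Zhang~\cite{ELZ26} on drones with known speeds. Building on a primal-dual algorithm of Rathinam et al.~\cite{RRBS20}, they obtain a constant ratio that does not depend on the speeds. One of their ingredients is a forest that spans the depots and sources and has the targets attached as leaves. They bound its length by twice that of a schedule without handovers~\cite[Lemma~3.3, Lemma~4.1, Observation~4.5]{ELZ26}. Schedules with handovers are reached through a separate reduction, which loses a factor $3$~\cite[Theorem~3.1]{ELZ26}. The forest and the two estimates in our Lemma~\ref{lem:forest} are the same as theirs. What we add is that they apply to solutions with handovers at no loss, so that neither reduction is needed for the theorem of~\cite{BGP17}.

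The payments are those of Vickrey, Clarke and Groves~\cite{Vic61,Cla71,Gro73}, applied to a fixed set of solutions as in Nisan and Ronen~\cite{NR07} and in~\cite{BGP17}. Section~\ref{sec:three} adapts to several agents the method of patching the cycles of an assignment, known from the stacker-crane problem~\cite{FHK78} and the swapping problem~\cite{AH92}. Section~\ref{sec:absolute} combines the edge doubling of~\cite{STACS17} with the dynamic program of Bellman~\cite{Bel62} and Held and Karp~\cite{HK62}.

\section{Preliminaries}
\label{sec:preliminaries}

\begin{definition}
A mechanism is \emph{truthful} if, whatever the others bid, agent $i$ maximizes its utility by bidding $w_i$. It satisfies \emph{voluntary participation} if this bid always gives nonnegative utility. It is a \emph{VCG mechanism} if its payments have the form
\begin{equation}\label{eq:vcg}
	P_i(w')=Q_i-\sum_{h\neq i}w_h'\,d_h(A(w')),
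\end{equation}
where $Q_i$ does not depend on the bid of agent $i$.
\end{definition}

The following fact is standard. We include its proof for completeness.

\begin{fact}\label{fact:vcg}
Fix, independently of the bids, a finite set $R$ of solutions and nonempty subsets $R_1,\dots,R_k\subseteq R$ such that $d_i(x)=0$ for all $x\in R_i$. Let $A(w')$ minimize $\cost(\cdot,w')$ over $R$, and use the payments~\eqref{eq:vcg} with $Q_i:=\min_{x\in R_i}\cost(x,w')$. This is a truthful VCG mechanism with voluntary participation.
\end{fact}

\begin{proof}
Let $v$ be the vector $w'$ with its $i$-th entry replaced by the true weight $w_i$. As $d_i$ vanishes on $R_i$, we have $Q_i=\min_{x\in R_i}\cost(x,v)$, which does not depend on $w_i'$. The utility of agent $i$ is $Q_i-\cost(A(w'),v)$. Every bid leads to a solution in $R$, and the bid $w_i$ leads to one that minimizes $\cost(\cdot,v)$ over $R$. So this bid maximizes the utility, and the maximum is nonnegative because $R_i\subseteq R$.
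\end{proof}

\section{Truthful Approximation Mechanisms}

By Fact~\ref{fact:vcg}, it suffices to choose the set $R$. It must contain a cheap solution, and for each agent a solution in which that agent stays put. The latter solutions may be arbitrarily expensive.

\subsection{The polynomial-time mechanism}
\label{sec:main}

Treat $p_1,\dots,p_k,s_1,\dots,s_m,t_1,\dots,t_m$ as $k+2m$ distinct points, even where they coincide in $G$. Consider the complete graph on these points, with edge lengths given by $\dist$.

\begin{definition}
A \emph{delivery forest} is a spanning forest of this graph that contains all edges $\{s_j,t_j\}$ and has exactly one of the points $p_i$ in each tree.
\end{definition}

\begin{lemma}\label{lem:forest}
For every solution $y$, with or without handovers, there is a delivery forest of length at most $2D(y)$.
\end{lemma}

\begin{proof}
Assign each source $s_j$ to the agent that first moves package $j$ in $y$. For each agent $i$, form a path that starts at $p_i$ and runs through its assigned sources in the order in which it first moves their packages. By the triangle inequality, this path has length at most $d_i(y)$. So the $k$ paths have total length at most $D(y)$.

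Now attach each $t_j$ to $s_j$ as a leaf, which gives a delivery forest. Package $j$ travels at least $\dist(s_j,t_j)$ in $y$, and no step moves two packages. Hence the new edges also have total length at most $D(y)$.
\end{proof}

\subparagraph{The algorithm $\Apos$.}
Contract $p_1,\dots,p_k$ into one point, and contract each pair $s_j,t_j$. The delivery forests are exactly the spanning trees of the resulting multigraph with the edges $\{s_j,t_j\}$ put back. One minimum spanning tree computation therefore yields a shortest delivery forest.

Each agent now walks around its tree in depth-first order, following a shortest path of $G$ for each tree edge. It crosses every edge once in each direction, and it carries package $j$ while crossing from $s_j$ to $t_j$. The resulting solution $x_0$ is the output of $\Apos$. It does not depend on the bids, and Lemma~\ref{lem:forest} gives
\begin{equation}\label{eq:four}
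	D(x_0)\leq 4D(y)\qquad\text{for every solution } y.
\end{equation}

\begin{theorem}[Bärtschi, Graf and Penna~\cite{BGP17}]\label{thm:main}
For any number of packages and any $k\geq2$ agents, there is a polynomial-time truthful VCG mechanism $(A,P)$ with voluntary participation such that, for all bids $w'$,
\[
	\cost(A(w'),w')\ \leq\ \cost(x_0,w')\ \leq\ 4\,\frac{w'_{\max}}{w'_{\min}}\,\OPT(w').
\]
\end{theorem}

\begin{proof}
For $i=1,2$, let $z_i$ be the solution in which agent $i$ alone delivers the packages in the order $1,\dots,m$, using shortest paths. Apply Fact~\ref{fact:vcg} with
\[
	R:=\{x_0,z_1,z_2\},\qquad R_1:=\{z_2\},\qquad R_i:=\{z_1\}\quad(i\geq2).
\]
The three solutions, and thus the outcome and the payments, are computable in polynomial time. The first inequality holds because $x_0\in R$. For the second, let $y$ be optimal for $w'$. By~\eqref{eq:four},
\[
	\cost(x_0,w')\leq w'_{\max}D(x_0)\leq 4\,w'_{\max}D(y)\leq 4\,\frac{w'_{\max}}{w'_{\min}}\,\cost(y,w').\qedhere
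\]
\end{proof}

\begin{remark}
The same proof covers the particular mechanism $A^*$ of~\cite{BGP17}. Take $R=\{x_0,x_{-1},\dots,x_{-k}\}$ and $R_i=\{x_{-i}\}$, where $x_{-i}$ is the output of $\Apos$ without agent $i$. This choice may lead to smaller payments than ours. Neither Theorem~\ref{thm:main} nor its original bounds the payments from above.
\end{remark}

\subsection{Improving the constant}
\label{sec:three}

In $x_0$, every delivery is accompanied by an empty trip of the same length. Choosing the empty trips by a matching gives a better guarantee.

\begin{theorem}\label{thm:three}
For any number of packages and any $k\geq2$ agents, there is a polynomial-time truthful VCG mechanism with voluntary participation such that $\cost(A(w'),w')\leq 3\,(w'_{\max}/w'_{\min})\,\OPT(w')$ for all bids $w'$.
\end{theorem}

\begin{proof}
We compute, without using the bids, a solution $x_1$ with $D(x_1)\leq3D(y)$ for every solution $y$. The proof of Theorem~\ref{thm:main} then applies with $x_1$ in place of $x_0$.

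\emph{Construction.} Let $F$ be a shortest spanning forest on the points $p_i$ and $s_j$ with exactly one $p_i$ in each tree. It is a minimum spanning tree once the $p_i$ are contracted. By minimum-cost bipartite matching, choose distinct predecessors $\pi(1),\dots,\pi(m)$ among the points $p_1,\dots,p_k,t_1,\dots,t_m$ so as to minimize $M:=\sum_j\dist(\pi(j),s_j)$.

Draw the arcs $(\pi(j),s_j)$ and $(s_j,t_j)$. All out-degrees are at most $1$. The $p_i$ have in-degree $0$, and all other points have in-degree $1$. So the arcs form disjoint cycles and paths, with one (possibly trivial) path starting at each $p_i$. Mark one source on each cycle. Agent $i$ walks around its tree of $F$, and on first reaching a marked source it goes once around the corresponding cycle. Back at $p_i$, it follows its path. Package $j$ is carried along the arc $(s_j,t_j)$. This gives a solution $x_1$ with
\[
	D(x_1)=2\,\mathrm{length}(F)+\sum\nolimits_j\dist(s_j,t_j)+M .
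\]

\emph{Analysis.} Let $L$ be the total length of the loaded steps of $y$. The proof of Lemma~\ref{lem:forest} shows that $\mathrm{length}(F)\leq D(y)$ and $\sum_j\dist(s_j,t_j)\leq L$. It remains to show $M\leq D(y)-L$.

Let $q_i$ be the final position of agent $i$ in $y$. The steps of $y$ form one walk from each $p_i$ to $q_i$, and the loaded steps form one walk from each $s_j$ to $t_j$. Subtracting, we see that the empty steps form an integral flow with one unit of supply at each $p_i$ and $t_j$, and one unit of demand at each $q_i$ and $s_j$. Decompose this flow into cycles and (possibly trivial) paths that match the supply units to the demand units. The paths that end at the sources define distinct predecessors, and their total length is at most $D(y)-L$.
\end{proof}

\subsection{An absolute constant-factor mechanism}
\label{sec:absolute}

In a \emph{list solution}, the packages are partitioned into $k$ ordered, possibly empty lists. Agent $i$ delivers the packages of the $i$-th list one after another and then returns to $p_i$, always along fixed shortest paths. For a ratio independent of the weights we do use the benefit of collaboration. We prove the bound with one Euler tour per component. The ideas of doubling all steps and of using the cheapest agent in each component come from~\cite{STACS17}.

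\begin{lemma}[{\cite[Theorem~8]{STACS17}}]\label{lem:lists}
For all weights $w$, some list solution has cost at most $2\,\OPT(w)$.
\end{lemma}

\begin{proof}
Let $y$ be optimal. Build a directed multigraph on $V$ with a forward and a backward arc for each step of $y$, both as long as the step. In-degrees equal out-degrees, and a component $C$ has total length $2\sum_{i:\,p_i\in C}d_i(y)$.

The forward arcs of the steps that move package $j$ form a walk from $s_j$ to $t_j$, and these $m$ walks are arc-disjoint. Replace each of them by a single arc $(s_j,t_j)$ of length $\dist(s_j,t_j)$. In-degrees still equal out-degrees. The components have the same nodes as before, since the backward arcs remain, and none has become longer.

In each component $C$ that has an arc, choose an agent of least weight among those starting in $C$. Let it follow an Euler tour of $C$, carrying package $j$ on the new arc $(s_j,t_j)$. This costs at most $2\sum_{i:\,p_i\in C}w_i\,d_i(y)$. Shortcutting the empty stretches of the tours gives a list solution, and summing over the components gives the bound.
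\end{proof}

\begin{theorem}\label{thm:absolute}
For any $k\geq2$ agents, there is a truthful VCG mechanism with voluntary participation and approximation ratio $2$ that uses time and space $2^m\poly(n,m,k)$.
\end{theorem}

\begin{proof}
Let $R$ be the set of list solutions, and let $R_i$ consist of those whose $i$-th list is empty. Each $R_i$ is nonempty because $k\geq2$. By Fact~\ref{fact:vcg} and Lemma~\ref{lem:lists}, we only have to minimize $\cost(\cdot,w')$ over these sets.

We let the agents work one after the other. A state $(S,i,v)$ says that the packages in $S$ are delivered and that the current agent $i$ is at node $v$. From this state there are two kinds of transitions:
\begin{itemize}
	\item \emph{Deliver} a package $j\notin S$, at cost $w_i'\,(\dist(v,s_j)+\dist(s_j,t_j))$. This leads to $(S\cup\{j\},i,t_j)$.
	\item \emph{Return}, at cost $w_i'\dist(v,p_i)$. For $i<k$ this leads to $(S,i+1,p_{i+1})$. For $i=k$ it is allowed only if $S$ contains all packages, and it leads to a final state.
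\end{itemize}
The state graph is acyclic, with $2^mkn+1$ nodes and out-degrees at most $m+1$. Its paths from $(\emptyset,1,p_1)$ to the final state correspond to the list solutions, with equal costs. So one shortest path computation minimizes over $R$. To minimize over $R_i$, delete the deliver transitions of agent $i$ and repeat.
\end{proof}

\subsection{Comparison of the proofs}

The earlier proof of Theorem~\ref{thm:main} has three stages. First, an optimal solution is rerouted so that it has no handovers. This uses an auxiliary graph on the packages, a spanning tree of that graph, and a recursive traversal of the package trajectories~\cite[Theorem~8]{STACS17}. Second, a solution without handovers is turned into a path cover, which bounds the forest of $\Apos$~\cite[Section~5]{STACS17}. Third, $\Apos$ is run on $k+1$ instances to obtain the set $R$~\cite{BGP17}. Here Lemma~\ref{lem:forest} takes the place of the first two stages, and it reroutes nothing. In the third stage, two trivial solutions take the place of $k$ runs of $\Apos$.

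The other two multi-package mechanisms of~\cite{BGP17} have ratio $2$ in time $e^{2\sqrt m-m}m^m\poly(n,m,k)$ and ratio $3.6$ in time $k^m\poly(n,m,k)$ (Theorems~6--9 there). The first enumerates sets of lists and solves matching problems. The second calls an approximation algorithm for the stacker-crane problem. Theorem~\ref{thm:absolute} needs none of these tools, and it meets both guarantees since $2^m=O((m/e)^m)$ and $2^m\leq k^m$. Its drawback is the exponential space.

\section{Conclusion and open questions}

The ratio $4\,w_{\max}/w_{\min}$ depends on just two properties of an optimal solution: every source is visited, and no step moves two packages. Handovers affect neither. Truthfulness and voluntary participation then require only two further solutions of arbitrary cost.

For known weights, a constant ratio independent of the weights is available in polynomial time~\cite{ELZ26}. We do not know whether a deterministic polynomial-time truthful mechanism with voluntary participation can achieve such a ratio for an unbounded number of packages.

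\begin{thebibliography}{99}

\bibitem{AH92}
S.~Anily and R.~Hassin.
The swapping problem.
\emph{Networks}, 22(4):419--433, 1992.

\bibitem{STACS17}
A.~Bärtschi, J.~Chalopin, S.~Das, Y.~Disser, D.~Graf, J.~Hackfeld, and P.~Penna.
Energy-efficient delivery by heterogeneous mobile agents.
In \emph{STACS 2017}. arXiv:1610.02361.

\bibitem{BGP17}
A.~Bärtschi, D.~Graf, and P.~Penna.
Truthful mechanisms for delivery with agents.
In \emph{ATMOS 2017}, OASIcs 59, pages 2:1--2:17. arXiv:1702.07665.

\bibitem{Bel62}
R.~Bellman.
Dynamic programming treatment of the travelling salesman problem.
\emph{Journal of the ACM}, 9(1):61--63, 1962.

\bibitem{Cla71}
E.~H. Clarke.
Multipart pricing of public goods.
\emph{Public Choice}, 11:17--33, 1971.

\bibitem{ELZ26}
T.~Erlebach, K.~Luo, and W.~Zhang.
Minimizing total travel time for collaborative package delivery with heterogeneous drones.
In \emph{ESA 2026}, LIPIcs 388, article 17. arXiv:2602.19535.

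\bibitem{FHK78}
G.~N. Frederickson, M.~S. Hecht, and C.~E. Kim.
Approximation algorithms for some routing problems.
\emph{SIAM Journal on Computing}, 7(2):178--193, 1978.

\bibitem{Gro73}
T.~Groves.
Incentives in teams.
\emph{Econometrica}, 41(4):617--631, 1973.

\bibitem{HK62}
M.~Held and R.~M. Karp.
A dynamic programming approach to sequencing problems.
\emph{Journal of the SIAM}, 10(1):196--210, 1962.

\bibitem{NR07}
N.~Nisan and A.~Ronen.
Computationally feasible VCG mechanisms.
\emph{Journal of Artificial Intelligence Research}, 29:19--47, 2007.

\bibitem{RRBS20}
S.~Rathinam, R.~Ravi, J.~Bae, and K.~Sundar.
Primal-dual 2-approximation algorithm for the monotonic multiple depot heterogeneous traveling salesman problem.
In \emph{SWAT 2020}, LIPIcs 162, pages 33:1--33:13.

\bibitem{Vic61}
W.~Vickrey.
Counterspeculation, auctions, and competitive sealed tenders.
\emph{Journal of Finance}, 16(1):8--37, 1961.

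\end{thebibliography}

\end{document}
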